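# High Resolution Pursuit with Spline Dictionaries: Convergence Rates Independent of the Signal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaggi, Karl, Mallat and Willsky proved that, for signals of length $P$ and dictionaries containing the Diracs, each step of high resolution pursuit (HRP) multiplies the residual energy by at most $1-1/P$. In this paper the dependence on $P$ is removed for spline dictionaries. For every B-spline dictionary of fixed order that contains the dyadic splines, and at every resolution depth $k$, HRP converges in norm for every signal of finite energy. On a sum of $m$ elements, $P$ is replaced at step $n$ by $C(m+n)$, with $C$ independent of $P$ and $k$. For dyadic box splines with exact selection and $k\ge1$, $P$ is replaced by $32(k+7)m$. This dependence on $m$ is optimal, and in this case HRP attains every polynomial rate of best $m$-term approximation. Both estimates extend to arbitrary signals, up to a multiple of the best $m$-term error that depends on $k$.

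## 1 Introduction

Adaptive approximation methods look for a short expansion $f\approx\sum_i c_ig_i$ with the elements $g_i$ drawn from a redundant dictionary. Matching pursuit (MP) [10] builds the expansion one term at a time, but it tends to merge neighboring features. To prevent this, Jaggi, Karl, Mallat and Willsky [7] developed high resolution pursuit (HRP), which scores an element by its worst fit at a scale $k$ octaves finer. The method was applied to sound in [4].

The convergence theorem of [7] concerns signals of length $P$ and dictionaries containing the Diracs. It states that the residuals satisfy

$$\|R^{n+1}f\|^2\le\Big(1-\frac1P\Big)\|R^nf\|^2. \tag{1}$$

This estimate does not distinguish a signal with two features from white noise. It deteriorates when the same signal is sampled more finely, and it says nothing in the continuum. For feature extraction, one would like the number of iterations to be governed by the number of features.

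No such bound holds for all the dictionaries allowed in (1), as Section 5.1 shows. We prove that it does hold for the spline dictionaries on which HRP was developed. Suppose that $f$ is a sum of $m$ dictionary elements.

- For a B-spline dictionary containing the dyadic splines, including the cubic case of [7], $P$ in (1) may be replaced by $C(m+n)$. The constant depends only on the spline order and the accuracy of the search (Theorem 1).
- For dyadic box splines with exact selection and $k\ge1$, $P$ may be replaced by $32(k+7)m$ (Theorem 3). Thus $O(km\log(1/\varepsilon))$ steps give relative error $\varepsilon$.

The $m$ elements may overlap and may have arbitrary scales and weights. For general $f$, both estimates hold for the part of the energy exceeding a multiple of the squared best $m$-term error. A length-independent power rate is also proved for multiscale dictionaries that satisfy a bounded variation condition (Theorem 2).

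Section 2 recalls MP and HRP and discusses earlier work. Section 3 treats B-splines and other windows, and Section 4 treats box splines. Section 5 gives examples which show how far the estimates can be improved.

## 2 Adaptive Approximation of Signals

Throughout, $\Omega$ is a possibly unbounded interval of $\mathbb R$ with Lebesgue measure, or of $\mathbb Z$ with counting measure. Signals belong to the real space $L^2(\Omega)$. We write $|A|$ for the measure of $A$ and $\|u\|_A$ for the norm of $u$ in $L^2(A)$. A dictionary $\mathcal D$ is an indexed set of unit vectors. The distance from $f$ to the set of linear combinations of $m$ elements is denoted by $\epsilon_m(f)$.

### 2.1 Matching Pursuit

MP selects the element having the largest absolute inner product with the residual and subtracts the projection onto it. Jones [8] proved convergence in norm. DeVore and Temlyakov [2] obtained a power rate for signals with summable coefficients, and the sharp exponent for general dictionaries is about $0.182$ [9]. Exponential convergence on sparse signals is known for quasi-incoherent dictionaries. This was shown by Gribonval and Vandergheynst [6], who extended results of Villemoes and Temlyakov.

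There is also a theory of inexact selection [11, 12] and of inexact coefficients [5]. It requires a comparison between the step taken and the largest inner product. Gribonval [3] showed that partially greedy variants of MP can fail to converge in general.

These results do not directly settle the behavior of HRP. Spline dictionaries are highly coherent. Moreover, for box splines at any fixed depth $k\ge2$, an HRP step can be an arbitrarily small fraction of the largest inner product (Section 5.3). The closest earlier rate for HRP known to us is (1).

### 2.2 High Resolution Pursuit

Each $g\in\mathcal D$ carries a finite family $I(g)$ of unit vectors, with $g\in I(g)$ and $\langle g,h\rangle\ne0$ for all $h\in I(g)$. The similarity measure of [7] can be written as

$$S(u,g)=\text{the point nearest to }0\text{ in the convex hull of }\Big\{\frac{\langle u,h\rangle}{\langle g,h\rangle}:h\in I(g)\Big\}. \tag{2}$$

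Put $\sigma(u)=\sup_{g\in\mathcal D}|S(u,g)|$ and fix $0<t\le1$. Starting from $R^0f=f$, choose any $g_n$ with $|S(R^nf,g_n)|\ge t\,\sigma(R^nf)$, and set

$$R^{n+1}f=R^nf-S(R^nf,g_n)\,g_n .$$

*Exact selection*, $t=1$, is the algorithm of [7]. Allowing $t<1$ covers an approximate search, and also a supremum that is not attained. We abbreviate

$$a_n=\|R^nf\|^2,\qquad \sigma_n=\sigma(R^nf),\qquad \mu_n=|S(R^nf,g_n)| .$$

Since $\langle u,g\rangle$ is one of the ratios in (2), we have $S(u,g)\langle u,g\rangle\ge S(u,g)^2$. Hence, as in [7],

$$a_{n+1}\le a_n-\mu_n^2. \tag{3}$$

## 3 HRP with B-Spline Dictionaries

The proof of (1) tests the residual against Diracs. We test it against bumps of every width.

**Condition (B).** There are $\lambda,\kappa\ge1$ such that, for every interval $J\subset\Omega$ with $0<|J|<\infty$, some $g\in\mathcal D$ has the following properties. Every $h\in I(g)$ is nonnegative and vanishes outside $J$, and

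$$\|g\|_\infty\le\lambda|J|^{-1/2},\qquad \|h\|_1\ge\kappa^{-1}|J|^{1/2}\quad\text{for all }h\in I(g).$$

When $J$ is a single integer, this asks for the Dirac at that point.

Let $b_r$ be the $r$-fold convolution of $1_{[0,1)}$, so that $b_1$ is the box spline and $b_4$ is the cubic B-spline. An element of order $r$ is a nonzero restriction of $b_r((x-x_0)/s)$ to $\Omega$, normalized in $L^2(\Omega)$. Its family at depth $k\ge0$ consists of itself and the normalized nonzero restrictions of

$$b_r\big(2^k(x-x_0)/s-i\big),\qquad 0\le i\le r(2^k-1).$$

These finer splines are nonnegative and combine with positive weights to give the element. Thus the denominators in (2) are positive.

A *B-spline dictionary of order $r$* is any set of such elements that contains the dyadic ones ($s$ a power of two, $x_0\in s\mathbb Z$) supported in $\Omega$. When $\Omega\subset\mathbb Z$, we require only the dyadic elements with $s\ge1$, together with the Diracs, each of which is its own family. Both continuous and dyadic sets of scales and translations are therefore allowed.

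**Lemma 1** *A B-spline dictionary of order $r$ and depth $k$ satisfies (B) with $\lambda^2=2r(r+1)$ and $\kappa^2=2^{k+1}(r+1)$.*

Proof : Let $\ell=|J|$ and $y=\inf J$. If $\Omega\subset\mathbb Z$ and $\ell\le r$, take a Dirac in $J$.

Otherwise choose a power of two $s$ with $\ell/(2r+2)<s\le\ell/(r+1)$. On $\mathbb Z$ this gives $s\ge1$. Choose $x_0\in s\mathbb Z$ with $[x_0,x_0+rs)\subset[y,y+\ell)$, and let $v=b_r((x-x_0)/s)$.

We have $0\le v\le1$ and $\|v\|_1=s$. On $\mathbb Z$, the latter follows from $\sum_j b_r(x+j)=1$. Since $v$ is nonzero on a set of measure at most $rs$, we get $s/r\le\|v\|^2\le s$. Therefore $g=v/\|v\|$ satisfies $\|g\|_\infty\le(r/s)^{1/2}$ and $\|g\|_1\ge s^{1/2}$.

The same computation gives $\|h\|_1\ge(2^{-k}s)^{1/2}$ for the finer splines, unless $\Omega\subset\mathbb Z$ and $2^{-k}s<1$. In that case the bound follows from $\|h\|_1\ge\|h\|=1$. □

### 3.1 A Lower Bound for the Similarity

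Let $\Pi^r_N$ consist of the restrictions to $\Omega$ of compactly supported, right-continuous piecewise polynomials of degree less than $r$ with at most $N$ breakpoints. Then $\Pi_N^r+\Pi_{N'}^r\subset\Pi^r_{N+N'}$, and $\bigcup_N\Pi_N^r$ is dense in $L^2(\Omega)$.

The next lemma takes the place of Lemma 1 of [7]. It counts polynomial pieces instead of samples, and it tolerates noise.

**Lemma 2** *Under (B), every $u\in L^2(\Omega)$ and $p\in\Pi_N^r$ satisfy*

$$\|u\|^2\le72r^2\lambda^2N\,\sigma(u)^2+98r^2\kappa^2\|u-p\|^2. \tag{4}$$

*In particular, $\sigma(u)=0$ only if $u=0$.*

Proof : Suppose first that $p\ge M\ge0$ on an interval $J'$, and put $e=\|u-p\|_{J'}$. Take the element $g$ that (B) supplies for $J'$. For $h\in I(g)$,

$$\langle u,h\rangle\ge M\|h\|_1-e\ge\big(M-\kappa e|J'|^{-1/2}\big)\|h\|_1,\qquad 0<\langle g,h\rangle\le\lambda|J'|^{-1/2}\|h\|_1 .$$

If $M|J'|^{1/2}>\kappa e$, all the ratios in (2) are at least $(M|J'|^{1/2}-\kappa e)/\lambda$. So in every case

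$$M|J'|^{1/2}\le\lambda\sigma(u)+\kappa\|u-p\|_{J'} . \tag{5}$$

The same holds if $p\le-M$ on $J'$.

Now let $J\subset\Omega$ be one of the bounded pieces of $p$. We claim that there are $M\ge0$ and an interval $J'\subset J$, on which $p\ge M$ throughout or $p\le-M$ throughout, such that

$$\|p\|_J^2\le32r^2M^2|J'|. \tag{6}$$

If $\Omega\subset\mathbb Z$ and $|J|\le8r^2$, take a single point where $|p|$ is largest.

Otherwise let $[x_1,x_2]$ be the closed convex hull of $J$, and let $2M$ be the maximum modulus of the polynomial there. By Markov's inequality its derivative is bounded by $4Mr^2/(x_2-x_1)$. It therefore keeps its sign and has modulus at least $M$ on a subinterval of length $(x_2-x_1)/(4r^2)$. The part $J'$ of $J$ in this subinterval has $|J'|\ge|J|/(8r^2)$. On $\mathbb Z$ this is because the length is at least $2$, so its integer part is at least $\frac23\cdot\frac89\cdot|J|/(4r^2)$. Since $\|p\|_J^2\le4M^2|J|$, the claim follows.

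By (5) and (6),

$$\|u\|_J\le6r\lambda\,\sigma(u)+7r\kappa\|u-p\|_J .$$

Square this and sum over the at most $N$ pieces. Outside them $u=u-p$, so we obtain (4). The last assertion follows by density. □

### 3.2 Convergence Independent of the Signal Length

Let $E_m^r(f)$ be the distance from $f$ to $\Pi^r_{(r+1)m}$. A B-spline has $r+1$ knots, so $E_m^r(f)\le\epsilon_m(f)$. For the same reason, each HRP step introduces only $r+1$ new breakpoints. This leads to the following theorem.

**Theorem 1** *Let $\mathcal D$ be a B-spline dictionary of order $r$ and depth $k$, and put*

$$C=144\,r^3(r+1)^2/t^2,\qquad \Lambda=196\,r^2(r+1)\,2^k .$$

*For all $f\in L^2(\Omega)$, $m\ge1$ and $n\ge0$, writing $E=E_m^r(f)$,*

$$\|R^{n+1}f\|^2-\Lambda E^2\le\Big(1-\frac1{C(m+n)}\Big)\big(\|R^nf\|^2-\Lambda E^2\big). \tag{7}$$

*Consequently*

$$\|R^nf\|^2\le\Lambda E^2+\Big(\frac m{m+n}\Big)^{1/C}\|f\|^2, \tag{8}$$

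*and $\|R^nf\|\to0$ for every $f$.*

Proof : For $\phi\in\Pi^r_{(r+1)m}$, the function $p=\phi-(f-R^nf)$ belongs to $\Pi^r_{(r+1)(m+n)}$, and $R^nf-p=f-\phi$. Apply Lemmas 1 and 2, use $\sigma_n\le\mu_n/t$, and take the infimum over $\phi$. This gives

$$a_n\le C(m+n)\mu_n^2+\Lambda E^2 .$$

Together with (3), this is (7). Iterating, and using $\sum_{j<n}(m+j)^{-1}\ge\log\frac{m+n}{m}$, we obtain (8). Finally let $n\to\infty$ and then $m\to\infty$. □

For a sum of $m$ splines on $P$ samples, with exact selection, the factor in (1) thus becomes $1-1/\min\{P,C(m+n)\}$. The constants have not been optimized. For cubic splines $C=230400$, so the gain concerns long signals and the continuum.

The depth $k$ affects only the noise constant $\Lambda$. Also, Lemma 2 uses only the elements supplied by (B). Theorem 1 therefore applies to a search over the dyadic splines (and the Diracs, on $\mathbb Z$) followed by any local improvement, in the manner of [7, Section 6].

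### 3.3 Other Windows

Polynomial structure is not essential if the exponent is allowed to depend on $\kappa$. Extend each signal by zero outside $\Omega$, and regard a sequence as a step function on the cells $[x,x+1)$. Write $\operatorname{Var}$ for total variation on $\mathbb R$, and assume that

$$\|g\|_1\operatorname{Var}(g)\le K^2\qquad\text{for all }g\in\mathcal D. \tag{9}$$

On $\mathbb R$ the left side is invariant under translation and normalized dilation. So (9) holds for any dictionary generated in this way from finitely many integrable windows or wavelets of bounded variation.

**Theorem 2** *Under (B) and (9), there are $C_1,\alpha>0$, depending only on $\lambda,\kappa,K,t$, such that for all $f\in L^2(\Omega)$ and $m,n\ge1$,*

$$\|R^nf\|^2\le C_1\big(E_m^1(f)^2+(m/n)^\alpha\|f\|^2\big).$$

*In particular, $\|R^nf\|\to0$.*

Proof : The absolute values of the Haar coefficients of $g$ at scale $s$ sum to at most $\min\{s^{-1/2}\|g\|_1,\ s^{1/2}\operatorname{Var}(g)\}$. Summing over dyadic $s$ gives at most $7K$. Hence the Haar coefficients of $f-R^nf$ have $\ell^1$ norm at most $7KT_n$, where $T_n=\sum_{j<n}\mu_j$.

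Assume $R^nf\neq0$, and retain the coefficients of modulus greater than $\sigma_n$. The result is a step function with at most $21KT_n/\sigma_n$ breakpoints, which are integers in the sampled case. Its squared distance from $f-R^nf$ is at most $7KT_n\sigma_n$. Subtract it from an arbitrary $\phi\in\Pi^1_{2m}$ and apply Lemma 2 with $r=1$. Writing $E=E_m^1(f)$, we get

$$a_n\le C_0\big(m\sigma_n^2+T_n\sigma_n+E^2\big),\qquad C_0=C_0(\lambda,\kappa,K)\ge1 .$$

Put $B_n=\sqrt m\,\|f\|+T_n$. If $\sqrt m\,\sigma_n\le\|f\|$, then $m\sigma_n^2+T_n\sigma_n\le B_n\sigma_n$. Otherwise $a_n\le\|f\|^2\le B_n\sigma_n$. In both cases

$$a_n\le C_0(B_n\sigma_n+E^2).$$

We finish with the recursion argument of DeVore and Temlyakov [2, 12]. There is nothing to prove unless $a_n>2C_0E^2$. In that case $\mu_j\ge ca_j/B_j$ for all $j\le n$, where $c=t/(2C_0)\le1$. Thus

$$a_{j+1}\le a_j(1-c\mu_j/B_j),\qquad B_{j+1}^c\le B_j^c(1+c\mu_j/B_j),$$

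so $a_nB_n^c\le a_0B_0^c$. Also $x_j=a_j/B_j^2$ satisfies $x_{j+1}\le x_j(1-c^2x_j)$. Hence $1/x_{j+1}\ge1/x_j+c^2$ for $j<n$, and $x_n\le1/(c^2n)$. Therefore

$$a_n^{2+c}=(a_nB_n^c)^2x_n^c\le\|f\|^{4+2c}\Big(\frac m{c^2n}\Big)^c .$$

This proves the theorem with $\alpha=c/(2+c)$. □

## 4 HRP with Box Spline Dictionaries

The term $n$ in (7) accounts for breakpoints created by the algorithm itself. We now show that for dyadic box splines it can be removed.

In this section $\Omega=[0,1)$, $t=1$ and $k\ge1$. The dictionary consists of the functions $g_Q=|Q|^{-1/2}1_Q$, where $Q\subset[0,1)$ is a dyadic interval. Write $u_Q$ for the average of $u$ on $Q$, and $S(u,Q)$ for $S(u,g_Q)$. The maximum $\sigma(u)$ is attained, because $|S(u,Q)|\le\|u\|_Q\to0$ uniformly as $|Q|\to0$.

Signals whose length $P$ is a power of two are included, as step functions with steps of length $1/P$. An interval shorter than a step is never selected for a nonzero residual, and averages over such intervals are sample values. So the algorithm coincides with its discrete version.

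By (2), $|Q|^{-1/2}S(u,Q)$ is the point nearest to zero in the convex hull of the averages $u_{Q'}$, where $Q'$ ranges over the $2^k$ dyadic subintervals of $Q$ at depth $k$. This has two consequences. For every constant $c$,

$$\big|S(u,Q)-c|Q|^{1/2}\big|\le|Q|^{1/2}\max_{Q'}|u_{Q'}-c| . \tag{10}$$

And since $k\ge1$, the average over either half $Q^*$ of $Q$ lies in the hull, so

$$|S(u,Q)|\le|Q|^{1/2}|u_{Q^*}| . \tag{11}$$

### 4.1 Partitions That HRP Does Not Split

A *cell* is a dyadic interval $U$, or a *ring* $U\setminus V$ with $V\subsetneq U$ dyadic. A finite partition of $[0,1)$ into cells is *admissible* if, for each of its rings $U\setminus V$, the interval $V$ is a union of cells and

$$W(V):=\sum_{\text{cells }A\subset V}|A|^{1/2}\le2^{-k-5}|U|^{1/2}. \tag{12}$$

Adaptive partitions into dyadic cubes and rings are due to Cohen, DeVore, Petrushev and Xu [1]. The additional requirement (12) makes the contents of $V$ nearly invisible to the similarity measure on $U$. The following lemma, proved in Appendix A, shows that it costs only a factor of order $k$ in the number of cells.

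**Lemma 3** *Let $\phi$ be a linear combination of $m\ge1$ dyadic boxes, and let $\theta>0$. There is an admissible partition with at most*

$$8(k+7)\big(m+2\|f-\phi\|^2/\theta^2\big)$$

*cells such that, on each cell $A$, $\phi$ is constant and $\|f-\phi\|_A\le\theta$.*

The next lemma is the key step. It says that HRP does not cut through the cells of such a partition while the largest similarity stays well above $\theta$.

**Lemma 4** *Let $u\ne0$, $\sigma=\sigma(u)$ and $\theta\le2^{-k/2}\sigma/20$. Suppose that for each cell $A$ of an admissible partition there is a constant $c_A$ with $\|u-c_A\|_A\le\theta$. Then*

*(i) $\|u\|_A\le2\sigma$ for every cell $A$;*

*(ii) every dyadic interval $Q$ with $|S(u,Q)|=\sigma$ is a union of cells.*

Proof : Fix a cell $A=U\setminus V$, allowing $V=\emptyset$. Put $c=c_A$ and $\beta=|c|\,|U|^{1/2}$.

(i) Some half $U^*$ of $U$ lies in $A$. By (10) and the Cauchy–Schwarz inequality,

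$$\sigma\ge|S(u,U^*)|\ge\beta/\sqrt2-2^{k/2}\theta .$$

Hence $\beta\le1.5\,\sigma$, and $\|u\|_A\le\beta+\theta\le2\sigma$.

(ii) We first sharpen the bound on $\beta$ by testing $U$ itself. Part (i), applied to the cells inside $V$, gives $\int_V|u|\le2\sigma W(V)$. Also $|c|\,|V|\le\beta|V|^{1/2}\le2\sigma W(V)$. By (12),

$$\int_V|u-c|\le2^{-k-3}\sigma|U|^{1/2}.$$

So every subinterval $U'$ of $U$ at depth $k$ satisfies

$$|U|^{1/2}|u_{U'}-c|\le2^{k/2}\theta+2^k|U|^{-1/2}\int_V|u-c|\le\frac\sigma{20}+\frac\sigma8 .$$

Now (10) yields $\beta\le1.175\,\sigma$.

Suppose that a dyadic interval $Q$ meets $A$ without containing it. Then $Q\subsetneq U$, and $Q$ is either disjoint from $V$ or strictly contains $V$. In both cases some half $Q^*$ of $Q$ lies in $A$. By (11),

$$|S(u,Q)|\le|Q|^{1/2}\big(|c|+|Q^*|^{-1/2}\theta\big)\le\frac\beta{\sqrt2}+\sqrt2\,\theta\le\Big(\frac{1.175}{\sqrt2}+\frac1{20}\Big)\sigma<\sigma .$$

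A maximizing interval therefore contains every cell that it meets. □

### 4.2 Exponential Convergence

We can now replace the length of the signal in (1) by a multiple of its sparsity.

**Theorem 3** *For the dyadic box dictionary with exact selection and depth $k\ge1$, put*

$$C'=32(k+7),\qquad \Lambda'=25600\,(k+7)\,2^k .$$

*For all $f\in L^2[0,1)$, $m\ge1$ and $n\ge0$,*

$$\|R^{n+1}f\|^2-\Lambda'\epsilon_m(f)^2\le\Big(1-\frac1{C'm}\Big)\big(\|R^nf\|^2-\Lambda'\epsilon_m(f)^2\big). \tag{13}$$

*Consequently*

$$\|R^nf\|^2\le\Lambda'\epsilon_m(f)^2+e^{-n/(C'm)}\|f\|^2. \tag{14}$$

Proof : We may assume that $R^nf\ne0$. The sequence $\sigma_i$ need not be monotone, so choose $j\le n$ with

$$\sigma_j=\tau:=\min_{i\le n}\sigma_i .$$

By Lemma 2, $\tau>0$. Let $\phi$ be a combination of $m$ boxes, and take the partition of Lemma 3 with $\theta=2^{-k/2}\tau/20$.

We claim that $f-R^if$ is constant on every cell for all $i\le n$. This is clear for $i=0$. If it holds for $i$, then on each cell $R^if$ differs from $f-\phi$ by a constant. Since $\sigma_i\ge\tau$, Lemma 4 applies to $R^if$. By part (ii), the interval selected at step $i$ is a union of cells, so the claim holds for $i+1$.

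Part (i) of Lemma 4 therefore applies to $R^jf$. Summing over the cells,

$$a_n\le a_j\le4\tau^2\cdot8(k+7)\Big(m+\frac{800\cdot2^k\|f-\phi\|^2}{\tau^2}\Big)\le C'm\,\sigma_n^2+\Lambda'\|f-\phi\|^2 .$$

Take the infimum over $\phi$ and use (3) to obtain (13). Iteration gives (14). □

Since (13) holds for all $m$ at once, HRP adapts to every polynomial rate.

**Corollary 1** *In the setting of Theorem 3, let $q>0$, and suppose that $\|f\|\le M$ and $\epsilon_m(f)\le Mm^{-q}$ for all $m\ge1$. Then $\|R^nf\|\le C(k,q)Mn^{-q}$ for all $n\ge1$.*

Proof : Choose $\delta>0$ with $e^{-1/(2C'\delta)}\le2^{-2q-1}$. For $n\ge1/\delta$, iterate (13) from $n$ to $2n$ with $m=\lceil\delta n\rceil\le2\delta n$. This gives

$$(2n)^{2q}a_{2n}\le\Lambda'M^2(2/\delta)^{2q}+\tfrac12\,n^{2q}a_n .$$

Since $a_n\le M^2$, it follows that $n^{2q}a_n/M^2$ is bounded along powers of two by a constant depending only on $k$ and $q$. Monotonicity of $a_n$ handles the other $n$. □

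## 5 Examples

In this section we examine the sharpness of the results. Sections 5.2–5.4 use the dyadic box dictionary with $k\ge1$. Selection is exact except in Section 5.4.

### 5.1 Two Nearly Parallel Elements

A standard alternating projection example shows that (1) cannot be improved without some structure on the dictionary. Let $P\ge6$ be even, and put

$$u=P^{-1/2}(1,1,\dots,1),\qquad v=P^{-1/2}(1,-1,\dots,1,-1).$$

Choose $\omega\in(0,\pi/4)$ with $z:=\sin2\omega=1/(\sqrt P-1)$. Add to the Diracs the two elements $g_\pm=v\cos\omega\pm u\sin\omega$, and take $I(g)=\{g\}$ throughout.

The unit vectors $f_\pm=u\cos\omega\mp v\sin\omega$ satisfy

$$\langle f_\pm,g_\pm\rangle=0,\qquad|\langle f_\pm,g_\mp\rangle|=z,\qquad\|f_\pm\|_\infty^2=\frac{1+z}P<\frac{(1+z)^2}P=z^2 .$$

Starting from $f_+$, the residuals therefore alternate between multiples of $f_-$ and $f_+$. Every step multiplies the energy by $1-(\sqrt P-1)^{-2}$, although $f_+$ is a combination of two elements.

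### 5.2 The Notched Box

The linear dependence on $m$ in Theorem 3 is optimal. Let $\vartheta=2^{-k-2}$, and let $V\subset U$ be dyadic with $|V|=4\vartheta^2|U|$. Consider HRP within $U$, with lengths measured so that $|U|=1$. Start from $u_0=1_U-1_V$.

We have $S(u_0,U)=1-\vartheta\ge7/8$, while proper subintervals score at most $2^{-1/2}$. The first residual is thus $u_1=\vartheta1_U-1_V$.

Next, $|S(u_1,V)|=2\vartheta(1-\vartheta)>\vartheta$. Intervals strictly inside $V$ score less than $V$, and by (11) intervals not contained in $V$ score at most $\vartheta$. The second residual is therefore $\vartheta u_0$, and the process repeats. In both phases the winning score is at least half the norm of the residual.

Now let $M$ be a power of two. In each dyadic interval of length $1/M$ choose a dyadic $U_i$ of relative length $1/(8M)$, and place a copy of $u_0$ on it. The sum $f$ is a combination of $m=2M$ boxes. Suppose that the residual $u$ consists of these copies, each in some phase of its cycle. Then:

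- some interval contained in a $U_i$ scores at least $\|u\|/(2\sqrt M)$;
- an interval of length at most $1/M$ that is not contained in any $U_i$ scores zero, by (11);
- a longer interval $Q$ scores at most $|\langle u,g_Q\rangle|\le\|u\|/\sqrt{8M}$.

So each step advances exactly one copy. If copy $i$ has received $n_i$ of the first $n$ steps, convexity gives

$$\|R^nf\|^2\ge\frac{\|f\|^2}M\sum_i\vartheta^{\,n_i+1}\ge2^{-(k+2)(1+2n/m)}\|f\|^2\qquad\text{for all }n .$$

For fixed $k$, the exponent in (14) thus has the right order. Since $f$ is a sampled signal, the example also shows that the faster than exponential decay observed in [7, Section 4.1] is not a general property of HRP.

### 5.3 Depth and Noise

It is remarked in [7] that HRP becomes sensitive to noise as $k$ grows. The factor $2^k$ in $\Lambda'$ measures this effect correctly, up to polynomial factors in $k$.

Fix $l\ge0$. Let $Z$ be the union, over all dyadic $Q$ with $|Q|\ge2^{-l}$, of the leftmost subinterval of $Q$ at depth $k$. Put $f=1-1_Z$. Then $\epsilon_1(f)^2\le|Z|\le(l+1)2^{-k}$.

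Suppose that a residual vanishes on $Z$ and is the indicator of a union of dyadic intervals of length $2^{-l-k}$. Intervals with $|Q|\ge2^{-l}$ score zero. A shorter interval scores $|Q|^{1/2}$ if the residual equals $1$ on it, and zero otherwise. So the next residual has the same form, and at most $2^{-l-1}$ of the energy is removed. Hence

$$\|R^nf\|^2\ge1-(l+1)2^{-k}-n2^{-l-1}.$$

Assume that (14) held with constants $C''$ and $\Lambda''$, where $C''$ is polynomial in $k$. Take $m=1$, $n=\lceil2C''\rceil$ and $l=\lceil\log_2(2n)\rceil=O(\log k)$. For large $k$ we get $\|R^nf\|^2\ge1/2$, while $e^{-n/C''}<1/4$. It follows that $\Lambda''\ge2^k/(4l+4)$.

The same signal justifies the remark in Section 2.1. Fix $k\ge2$. Then $f=1$ at every point whose first $l+k$ binary digits contain no two consecutive zeros. The Fibonacci count of such strings gives $\langle f,g_{[0,1)}\rangle\ge(3/4)^{l+k}$, whereas $\sigma(f)\le2^{-l/2}$. The ratio of $\sigma(f)$ to the largest inner product therefore tends to zero as $l\to\infty$.

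### 5.4 Inexact Selection

Under the hypotheses of Theorem 1, a power rate cannot in general be replaced by an exponential one. Take $t=1/2$ and $f=1_{[0,1)}$. Let $F_0=[0,1)$, and obtain $F_{j+1}$ by keeping the two outer quarters of each of the $2^j$ intervals of $F_j$.

A dyadic $Q$ of length $4^{-i}$ or $2\cdot4^{-i}$, with $i\le j$, meets at most one interval of $F_i$. Hence $|Q\cap F_j|\le2^{-j}|Q|^{1/2}$, and this bound is trivial for shorter $Q$. Thus $\sigma(u)\le2^{-j}$ whenever $0\le u\le1_{F_j}$.

The inner quarters of the intervals of $F_j$ have similarity $2^{-j-1}$, so they may be removed one at a time. This is a valid run of the algorithm, and at $n=2^{j+1}-2$ it has $\|R^nf\|^2=2/(n+2)$.

## 6 Conclusion

For B-spline dictionaries containing the dyadic splines, HRP converges for every signal of finite energy, with error bounds that do not involve the number of samples. For dyadic boxes with exact selection and $k\ge1$, the estimate of [7] holds on $m$-term signals with $P$ replaced by $32(k+7)m$. This estimate is stable under noise and optimal in its dependence on $m$.

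Two questions remain open here. We do not know whether the power rate of Theorem 1 can be made exponential for cubic splines with exact selection. Nor have we treated full wavelet packet dictionaries, whose oscillating elements do not satisfy (9) uniformly.

## A Construction of the Partition

We prove Lemma 3 in two stages. The first is a ring decomposition in the spirit of [1]. The second enforces (12).

*First stage.* Let $d=f-\phi$. We define *heavy* dyadic intervals from fine scales to coarse. Let $Q^\circ$ be $Q$ with all heavy intervals strictly inside it removed, and call $Q$ heavy if $\|d\|_{Q^\circ}>\theta$. The recursion starts because $\|d\|_Q\le\theta$ for all sufficiently short $Q$. The sets $Q^\circ$ with $Q$ heavy are disjoint, so the number $H$ of heavy intervals is at most $\|d\|^2/\theta^2$.

*Mark* the interval $[0,1)$, the $m$ intervals occurring in $\phi$, and both halves of each heavy interval. Call a dyadic interval a *fork* if each of its halves contains a marked interval. Every heavy interval is a fork. There are at most $m+2H$ minimal marked intervals, hence at most $m+2H-1$ forks.

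The *nodes* are the marked intervals, the forks, and the halves of forks. There are at most $4(m+2H)$ nodes, and each contains a marked interval.

A node $U$ that is not a fork has at most one maximal node strictly inside it. Indeed, if there were two, the smallest dyadic interval containing both would be a fork. It would then be strictly inside $U$, contradicting their maximality. Call this maximal node $V$, with $V=\emptyset$ if there is none, and assign to $U$ the cell $U\setminus V$.

These cells partition $[0,1)$, and every node is a union of cells. In particular, $\phi$ is constant on each cell. Moreover $U$ is not heavy and $U\setminus V\subset U^\circ$, so $\|d\|_{U\setminus V}\le\theta$.

*Second stage.* Visit the rings $U\setminus V$ in order of increasing $|U|$. When a ring is visited, the cells inside $V$ are already final. Keep the ring if (12) holds. Otherwise write $|V|=2^{-L}|U|$ and split the ring into $L$ dyadic intervals, of lengths $2^{-i}|U|$ for $1\le i\le L$. The resulting partition is admissible, and splitting preserves the two properties required of the cells.

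It remains to count the cells. For a node $U$, let $N(U)$ be the number of final cells in $U$, and put

$$w(U)=\frac{W(U)}{|U|^{1/2}}\ge1,\qquad\Psi(U)=N(U)+2\log_2w(U).$$

There are four cases.

1. If $U$ contains no smaller node, then $\Psi(U)=1$.

2. If $U$ is a fork with halves $U_1,U_2$, then
$$w(U)=\frac{w(U_1)+w(U_2)}{\sqrt2}\le\sqrt2\,w(U_1)w(U_2).$$
So $\Psi(U)\le\Psi(U_1)+\Psi(U_2)+1$.

3. If the ring $U\setminus V$ was kept, then $w(U)\le2$ and $N(U)=N(V)+1$. So $\Psi(U)\le\Psi(V)+3$.

4. If the ring $U\setminus V$ was split, then $|U|^{1/2}<2^{k+5}W(V)$, and
$$W(U)\le W(V)+(1+\sqrt2)|U|^{1/2}\le2^{k+7}W(V).$$
Thus $w(U)\le2^{k+7-L/2}w(V)$, while $N(U)=N(V)+L$. The terms in $L$ cancel, and $\Psi(U)\le\Psi(V)+2k+14$.

Each node therefore contributes at most $2k+14$, and

$$N([0,1))\le\Psi([0,1))\le(2k+14)\cdot4(m+2H)\le8(k+7)\big(m+2\|d\|^2/\theta^2\big).\qquad\square$$
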